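# THE STUDENT-t KNOWLEDGE GRADIENT TENDS TO EQUAL ALLOCATION: LOWER BOUNDS ON THE LOOKAHEAD NEEDED FOR OCBA

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

For two normal designs with known variances, the one-step knowledge gradient (KG) policy attains the sampling ratio of optimal computing budget allocation (OCBA). We show that this equivalence fails when the variances are unknown. We use flat priors on the means and independent priors, with a common law, on the variances. For two designs and any such law, a policy that plans optimally over the next $o(n)$ simulations at time $n$ cannot converge to any positive, finite ratio except 1. The order of this horizon is sharp. For any number of designs under the standard noninformative prior, KG and all policies with a fixed horizon converge to equal allocation. We also find the exact range of the limiting KG ratios over all priors. It does not depend on the true variances.

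## 1 INTRODUCTION

We study how far ahead a Bayesian policy must look in order to allocate simulations efficiently. The setting is ranking and selection (R&S), where simulations are divided among $M$ designs to find the one with the highest mean. The OCBA methodology (Chen and Lee 2010, Glynn and Juneja 2004) prescribes ratios between the numbers of simulations. For two normal designs with standard deviations $\lambda_1,\lambda_2$, the ratio is $\lambda_1/\lambda_2$.

Ryzhov (2015) showed that myopic policies can find such ratios when the variances are known. The expected improvement (EI) criterion of Jones, Schonlau, and Welch (1998) attains the OCBA ratios between suboptimal designs. The KG policy (Gupta and Miescke 1996, Frazier, Powell, and Dayanik 2008), which maximizes the exact value of one more simulation, attains the OCBA ratio for two designs. That paper closes by suggesting that similar results may hold in other models with normal output.

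The most common such model has unknown variances, and here only EI has been resolved. Ryzhov (2016) derived its limiting allocation, which still depends on the variances, and Du, Gao, and Ryzhov (2025) studied the corresponding optimal allocation. The KG policy for this model is the Student-t procedure of Chick, Branke, and Schmidt (2010). We know of no earlier derivation of its limiting allocation. Li and Gao (2022) refine the analysis of KG for known variances and single out unknown variances as a difficult extension. The modified EI policies of Qin, Klabjan, and Russo (2017) and Chen and Ryzhov (2019) are analyzed with known variances, as is the full-horizon policy in Komiyama (2022).

We analyze KG together with its multi-step versions. At time $n$, these solve the dynamic program for the next $k_n$ simulations exactly and carry out its first decision. With flat priors on the means and a common prior law for the variances, we prove the following.

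1. **Two designs.** For every prior, the sampling ratio converges to 1 if $k_n=o(n/\log n)$. If $k_n=o(n)$, it has no other positive, finite limit (Theorem 1).
2. **Sharpness.** A small linear horizon, with a vanishing fraction of forced simulations, comes close to the OCBA ratio. This requires that the means be close and that the prior support the true variances (Theorem 2).
3. **Many designs.** Under the standard prior, every bounded horizon leads to equal allocation. Under any prior, the limiting KG ratio of two designs lies between 1 and the inverse ratio of their gaps (Theorem 3). The whole interval is attained.

The variances are learned in the usual way, but a short horizon prevents the policy from using them. A few more simulations can change the selection only through extreme output. The posterior attributes such output to the largest variances that the prior allows, whatever the data have shown.

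Section 2 defines the model and the policies. Section 3 proves the theorems, Section 4 works out three priors, and Section 5 concludes.

## 2 NORMAL RANKING AND SELECTION WITH UNKNOWN VARIANCES

Design $x$ produces independent $\mathcal N(\mu_x,\lambda_x^2)$ outputs, with $\lambda_x>0$. These parameters are fixed, and "almost surely" refers to this distribution. We assume a unique best design $x^*$ and write
$$\Delta_x=\Big|\mu_x-\max_{y\ne x}\mu_y\Big|>0,\qquad c_x=\Delta_x/\lambda_x .$$
After $n$ simulations, design $x$ has count $N_x^n$, sample mean $\theta_x^n$ and unbiased sample variance $v_x^n$. Let $g_x^n=|\theta_x^n-\max_{y\ne x}\theta_y^n|$ and $\underline N^n=\min_xN_x^n$. We often omit the superscript $n$.

Beliefs are independent across designs, and each mean has a flat prior. The standard deviation of design $x$ is modeled as a random variable $S_x$ with prior $\Pi$, the same for all $x$. We allow any nonzero measure on $(0,\infty)$ such that, for some $a\ge1$,
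$$\int s^{-a}e^{-b/s^2}\,\Pi(ds)<\infty\qquad\text{for all }b>0 .$$
This includes all probability measures and the *standard prior* $ds/s$. Every design is first simulated at least $a+2$ times.

We say that $\Pi$ has a *monotone tail* if, on some half-line, it has a nonincreasing density $\pi$, possibly zero. It has a *power tail* if, in addition, $\pi(s)$ is asymptotic to a positive multiple of a power of $s$. The standard prior has a power tail, and so does every inverse gamma prior on the variance.

The posterior density of $S_x$ with respect to $\Pi$ is
$$p_x(s)=\frac{h_x(s)^{N_x-1}}{\int h_x^{N_x-1}\,d\Pi},\qquad h_x(s)=\frac1s\,e^{-v_x/(2s^2)} .$$
Let $\mathbb E^n$ denote expectation under the beliefs at time $n$. The posterior mean of design $x$ is $\theta_x$. Given $S_x$, its future values form a martingale with independent normal increments. Its change over $j$ further simulations has variance $w_x(j)S_x^2$, where
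$$w_x(j)=\frac1{N_x}-\frac1{N_x+j}=\frac{j}{N_x(N_x+j)} .$$

Fix a sequence of horizons $k_n\ge1$, and define
$$\nu_x^n=\sup\ \mathbb E^n\Big[\max_y\theta_y^{n+k_n}\Big]-\max_y\theta_y^n .$$
The supremum is over all adaptive rules for the next $k_n$ simulations that begin with $x$. The *lookahead policy* simulates a maximizer of $\nu_x^n$, with ties broken arbitrarily. KG is the case $k_n=1$.

The *safeguarded* version of the policy instead simulates a design with the smallest count whenever $\underline N^n<\sqrt n$, a device taken from Garivier and Kaufmann (2016). It has $\underline N^n\ge\sqrt n/2$ for large $n$. Theorems 1 and 3 hold with or without the safeguard.

Let $f(z)=z\Phi(z)+\phi(z)$, where $\Phi,\phi$ are the cdf and density of a standard normal variable $Z$. Define
$$\Psi_g(\tau)=\mathbb E(\sqrt\tau Z-g)^+=\sqrt\tau\,f(-g/\sqrt\tau).$$
This function increases in $\tau$, decreases in $g\ge 0$, and is at most $\sqrt\tau$. For KG,
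$$\nu_x=\mathbb E^n\Psi_{g_x}\big(w_x(1)S_x^2\big). \tag{1}$$
With known variances, $S_x$ is replaced by $\lambda_x$, and Ryzhov (2015) obtains $N_x/N_y\to c_y/c_x$.

## 3 SAMPLING RATIOS FOR LOOKAHEAD POLICIES

As in Ryzhov (2015), we obtain ratios by comparing values of information along a sample path. The link is a counting principle: if, from some time on, $x$ is simulated only when $N_x\le AN_y$, then
$$N_x^n\le AN_y^n+O(1). \tag{2}$$
To see this, consider the last time before $n$ at which $x$ was simulated.

Each $v_x^n$ is eventually constant or converges to $\lambda_x^2$. Almost surely, then, all sample variances stay in a compact subset of $(0,\infty)$, and we fix such a path. The letters $C,c$ denote positive constants that can change from line to line. They may depend on the path and on fixed parameters, but not on $n$.

### 3.1 The Value of Information Under an Unknown Variance

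For $z\ge0$, we have $f(-z)=\phi(z)\int_0^\infty ue^{-zu-u^2/2}du$. The integral decreases in $z$ and lies between $ce^{-z}$ and 1. Therefore
$$\log f(-z)=-\tfrac12z^2+O(1+z),\qquad f(-z')\le e^{-(z'^2-z^2)/2}f(-z)\quad(z'\ge z). \tag{3}$$
In particular, $f(-z)\ge ce^{-z^2}$, and
$$\Psi_g(q\tau)\le\sqrt q\;e^{-(1-q)g^2/(2\tau)}\,\Psi_g(\tau),\qquad 0\le q\le1. \tag{4}$$

We also need some elementary bounds on the posterior.

**Proposition 1** (a) For $s\ge1$, we have $e^{-CN_x}s^{1-N_x}\le p_x(s)\le e^{CN_x}s^{1-N_x}$. Any fixed compact interval with positive prior mass has posterior mass at least $e^{-CN_x}$.

(b) $\mathbb E^nS_x\le C$.

(c) Suppose that $N_x\to\infty$ and that $\lambda_x$ is in the support of $\Pi$. For each neighborhood $J$ of $\lambda_x$, there is $\kappa>0$, depending only on $\lambda_x$ and $J$, such that $\mathbb E^n[(1+S_x)1_{\{S_x\notin J\}}]\le Ce^{-\kappa N_x}$.

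*Proof.* The function $h_x$ is uniformly bounded, and is bounded away from zero on compact intervals. Also $\int h_x^a\,d\Pi\le C$. Hence the normalizing integral lies between $e^{-CN_x}$ and $e^{CN_x}$, which gives (a).

Since $sh_x(s)\le1$, we have $\mathbb E^n[S_x1_{\{S_x>R\}}]\le e^{CN_x}R^{-(N_x-a-2)}$. For a large fixed $R$, this is bounded in $N_x$, which gives (b).

When $v_x=\lambda_x^2$, the function $h_x$ has a unique maximum at $\lambda_x$ and vanishes at $0$ and $\infty$. So there are numbers $0<b_1<b_2$ and a neighborhood $J'$ of $\lambda_x$ such that $h_x\le b_1$ off $J$ and $h_x\ge b_2$ on $J'$, for all $v_x$ near $\lambda_x^2$. The expectation in (c) is then at most
$$\frac{b_1^{N_x-a-2}\int(1+s)h_x^{a+1}\,d\Pi}{b_2^{N_x-1}\,\Pi(J')}\le C(b_1/b_2)^{N_x}. \qquad\blacksquare$$

The next comparison is the main tool. It has no hypothesis on the ratio $v_x/v_y$. Informally, the sample variances change the value of information by a factor $e^{O(N)}$, whereas a proportional change in the count has a superexponential effect.

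**Proposition 2** Fix $\varepsilon>0$ and $D\ge1$, with $D=1$ unless $\Pi$ has a power tail. Let $g,g'$ lie in a fixed compact subset of $(0,\infty)$, and let $t,t'>0$. If
$$N_x\ge(1+\varepsilon)N_y\qquad\text{and}\qquad \frac{g'^2}{t'}\ge(1+\varepsilon)\frac{g^2}{D^2t},$$
then
$$\mathbb E^n\Psi_{g'}(t'S_x^2)\le C\big(e^{-N_x}+e^{CN_y-c/t'}\big)\,\mathbb E^n\Psi_g(tS_y^2).$$

*Proof.* The second hypothesis gives $t'\le Ct$ and $\Psi_{g'}(t's^2)\le C\Psi_g(tD^2s^2)$ for all $s$. By Proposition 1(a),
$$p_x(s)\le e^{CN_x}s^{-(N_x-N_y)}p_y(Ds),\qquad s\ge1 .$$
Since $N_x-N_y\ge\varepsilon N_x/(1+\varepsilon)$, there is a constant $R_0$ such that $p_x(s)\le e^{-N_x}p_y(Ds)$ for $s\ge R_0$. If $D>1$, enlarge $R_0$ so that $0<\pi(s)\le C\pi(Ds)$ for $s\ge R_0$.

If $\Pi$ has unbounded support, let $R\ge R_0$ be a point of the support. Otherwise, let $R$ be the largest point of the support. In both cases,
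$$\mathbb E^n\big[\Psi_{g'}(t'S_x^2)1_{\{S_x>R\}}\big]\le Ce^{-N_x}\int_{(R,\infty)}\Psi_g(tD^2s^2)\,p_y(Ds)\,\Pi(ds)\le Ce^{-N_x}\,\mathbb E^n\Psi_g(tS_y^2).$$

The event $\{S_x\le R\}$ contributes at most $\Psi_{g'}(t'R^2)$. Put $r=DR(1+\varepsilon)^{-1/4}$. Since $DR$ is in the support, $[r,2DR]$ has positive prior mass, and so
$$\mathbb E^n\Psi_g(tS_y^2)\ge e^{-CN_y}\Psi_g(tr^2).$$
Finally, $g^2/(tr^2)\le(1+\varepsilon)^{-1/2}g'^2/(t'R^2)$. By (3), this gives $\Psi_{g'}(t'R^2)\le Ce^{-c/t'}\Psi_g(tr^2)$. $\blacksquare$

### 3.2 Two Designs

We bound the dynamic program by revealing the standard deviations to it, an information relaxation in the sense of Brown, Smith, and Sun (2010). Only the total variance of the change in $\theta_1-\theta_2$ then matters. The same fact underlies the two-design optimality theorem of Frazier, Powell, and Dayanik (2008). From here on, we write $k=k_n$.

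**Proposition 3** For designs $x\ne y$ and $1\le j\le k$, let
$$t=w_y(k),\qquad q=\frac{N_y+k}{N_x},\qquad\beta_j=\frac{jN_y}{k(N_y+k)}\in(0,1].$$
Then
$$w_x(j)S_x^2+w_y(k-j)S_y^2\le t\big[(1-\beta_j)S_y^2+\beta_jq^2S_x^2\big]. \tag{5}$$
If $M=2$, let $g=|\theta_1-\theta_2|$, and let $\tau$ be the maximum over $1\le j\le k$ of the left side of (5). Then
$$\nu_x\le\mathbb E^n\Psi_g(\tau),\qquad \nu_y\ge U:=\mathbb E^n\Psi_g(tS_y^2). \tag{6}$$

*Proof.* Inequality (5) follows from
$$w_x(j)\le \frac j{N_x^2}=t\beta_jq^2,\qquad w_y(k)-w_y(k-j)\ge \frac j{(N_y+k)^2}=t\beta_j .$$
The bound on $\nu_y$ is the value of giving all $k$ simulations to $y$.

Now take any rule that begins with $x$. Let $X$ be the total change in the currently lower sample mean, minus the total change in the higher one. Sample means are martingales under the beliefs, so the value of the rule is $\mathbb E^n(X-g)^+$.

Condition on $S_1,S_2$. Then $X$ is a sum of $k$ conditionally centered normal increments, whose predictable variances add up to some $V\le\tau$. Successive conditioning gives $\mathbb E\exp(i\xi X+\xi^2V/2)=1$ for real $\xi$. Consequently, $X+\sqrt{\tau-V}\,Z$ is $\mathcal N(0,\tau)$ for an independent $Z$. By Jensen's inequality, the conditional value of the rule is at most $\Psi_g(\tau)$. $\blacksquare$

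With known variances, Proposition 3 shows that $x$ is chosen only if $N_x/\lambda_x\le(N_y+k)/\lambda_y$. Every horizon $k_n=o(n)$ then gives the OCBA ratio. Unknown variances change the conclusion.

**Theorem 1** Let $M=2$ and $k_n=o(n)$. For every prior $\Pi$, we have $N_1^n/N_2^n\to1$ on almost every path for which
$$\frac{n\,\underline N^n}{k_n\log n}\to\infty . \tag{7}$$
Thus the ratio converges to 1 almost surely if $k_n=o(n/\log n)$ or if the policy is safeguarded. In all cases, it has probability zero of converging to another point of $(0,\infty)$.

*Proof.* Each $\theta_x^n$ converges, either to $\mu_x$ or to the average of finitely many outputs. Almost surely, all such finite averages for one design differ from those of the other design and from both true means. Since $\mu_1\ne\mu_2$, the gap $g$ has a positive limit.

Fix $\varepsilon>0$, and suppose that $n$ is large and $N_x\ge(1+\varepsilon)N_y$. Then $N_x\ge n/2$. In Proposition 3, we have $q\le(1+\varepsilon/2)^{-1}$ and $\beta_j\ge1/(2n^2)$.

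If $qS_x^2\le S_y^2$, then (5) gives $\tau\le(1-cn^{-2})tS_y^2$. Otherwise, both $S_y^2$ and $q^2S_x^2$ are at most $qS_x^2$, and so $\tau\le qtS_x^2$. By (4) and (6),
$$\nu_x\le(1-cn^{-2})\,U+\mathbb E^n\Psi_g(qtS_x^2).$$
Apply Proposition 2 with $D=1$, $g'=g$, $t'=qt=k/(N_xN_y)$, and $\varepsilon/2$ in place of $\varepsilon$. The last term is at most
$$C\big(e^{-n/2}+e^{-N_y(cn/k-C)}\big)U .$$
This is $o(n^{-2})U$, by (7) and $n/k\to\infty$. Hence $\nu_x<U\le\nu_y$, so $x$ is not simulated. The safeguard does not choose $x$ either.

By (2), each count is at most $1+\varepsilon$ times the other, plus a constant. Letting $\varepsilon\to0$ gives the limit. Condition (7) holds in the two cases named in the theorem, and also on any path where the ratio has a limit in $(0,\infty)$. $\blacksquare$

The theorem applies even to the uniform prior on the two true values $\{\lambda_1,\lambda_2\}$. In that case the posterior identifies both variances exponentially fast, and the allocation still becomes equal.

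The next result shows that the order $o(n)$ cannot be improved.

**Theorem 2** Let $M=2$, let $\lambda_1,\lambda_2$ be in the support of $\Pi$, and let $\varepsilon\in(0,1]$. There is $\gamma>0$, depending only on $\lambda_1,\lambda_2,\varepsilon$, with the following property. If $\rho\in(0,1]$ and $(\mu_1-\mu_2)^2\le\gamma\rho$, then the safeguarded policy with $k_n=\lceil\rho n\rceil$ almost surely satisfies
$$\limsup_{n\to\infty}\frac{N_x^n}{n}\le(1+\varepsilon)(1+\rho)\frac{\lambda_x}{\lambda_1+\lambda_2},\qquad x=1,2 .$$

The two proportions sum to 1, so both are close to the OCBA proportions when $\varepsilon$ and $\rho$ are small.

*Proof.* Suppose that $n$ is large and
$$N_x/\lambda_x\ge(1+\varepsilon)(N_y+k)/\lambda_y . \tag{8}$$
Let $G$ be the event that $S_1/\lambda_1$ and $S_2/\lambda_2$ both lie in $[(1+\varepsilon)^{-1/4},(1+\varepsilon)^{1/4}]$. On $G$, we have $q^2S_x^2\le S_y^2/(1+\varepsilon)$, so (5) gives $\tau\le(1-cn^{-2})tS_y^2$. Off $G$, we use $\Psi_g(\tau)\le S_1+S_2$. By (4), (6) and Proposition 1(b,c),
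$$\nu_x\le(1-cn^{-2})\,U+Ce^{-\kappa\underline N}, \tag{9}$$
where $\kappa$ depends only on $\lambda_1,\lambda_2,\varepsilon$.

We next bound $U$ from below. Eventually $g\le2|\mu_1-\mu_2|$, and $S_y\ge\lambda_y/2$ with posterior probability at least $1/2$. Also $1/t\le2N_y/\rho$. Since $f(-z)\ge ce^{-z^2}$,
$$U\ge cn^{-1/2}\exp\big(-32\gamma N_y/\lambda_y^2\big).$$
By (8), $N_y\le\max\{1,\lambda_y/\lambda_x\}\,\underline N$. We can therefore choose $\gamma$ so that $U\ge cn^{-1/2}e^{-\kappa\underline N/2}$. Because $\underline N\ge\sqrt n/2$, the last term of (9) is $o(n^{-2})U$. Hence $\nu_x<\nu_y$.

Eventually, then, $x$ is simulated only if $N_x<\sqrt n$ or (8) fails. In the latter case, $N_x<(1+\varepsilon)(n+k)\lambda_x/(\lambda_1+\lambda_2)$. Considering the last simulation of $x$ before time $n$ completes the proof. $\blacksquare$

### 3.3 Many Designs

With more designs, the gaps can affect the allocation, but only within limits that do not involve the variances.

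**Theorem 3** Let $M\ge2$. The bound
$$\limsup_{n\to\infty}\frac{N_x^n}{N_y^n}\le\max\Big\{1,\frac{\Delta_y}{\Delta_x}\Big\}\qquad\text{for all }x,y \tag{10}$$
holds in each of the following cases.

(a) For KG under any prior, it holds almost surely.

(b) For bounded horizons and a prior with a monotone tail, it holds almost surely.

(c) For arbitrary horizons and a prior with a monotone tail, it holds on almost every path for which $\underline N^n/(k_n\log(1+k_n))\to\infty$.

If the prior has a power tail, then in each case $N_x^n/n\to1/M$ for all $x$.

*Proof.* **Step 1: bounded horizons simulate every design infinitely often.** Suppose that the set $F$ of designs simulated finitely often is nonempty. The beliefs about these designs are eventually constant. Starting from those beliefs, let $W_j$ be the largest expected value of $\max\{\max_{u\in F}\theta_u,\ \max_{x\notin F}\mu_x\}$ after $j$ adaptive simulations within $F$. From any state, one more simulation strictly increases this expectation, because its normal mixture increment is centered and has full support. Thus $W_j>W_{j-1}$.

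For $x\notin F$, we have $\theta_x\to\mu_x$. The expected maximal change in $\theta_x$ over the horizon is at most $k\,\mathbb E^nS_x/N_x\to0$. The outputs of such designs are independent of those in $F$, so they serve only as randomization. It follows that
$$\max_u\theta_u+\nu_x\le W_{k-1}+o(1)\quad(x\notin F),\qquad \max_u\theta_u+\max_{u\in F}\nu_u\ge W_k-o(1).$$
As $k$ is bounded, the policy eventually chooses only designs in $F$, a contradiction. Therefore (b) follows from (c). In all cases we may now assume that $\underline N\to\infty$, that $g_x\to\Delta_x$, and that $x^*$ has the highest sample mean.

**Step 2: a reduction, and case (a).** Let $D=\max_u\Delta_u/\min_u\Delta_u$ if the prior has a power tail, and $D=1$ otherwise. Fix $\varepsilon>0$. By (2), it suffices to show that, for large $n$, design $x$ does not maximize $\nu$ whenever some $y$ satisfies
$$N_x\ge(1+\varepsilon)N_y,\qquad DN_x\Delta_x\ge(1+\varepsilon)N_y\Delta_y . \tag{11}$$
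The safeguard never chooses such an $x$. For a power tail, the first inequality implies the second, so all ratios will tend to 1.

For KG, apply Proposition 2 to (1), with $(g',t')=(g_x,w_x(1))$ and $(g,t)=(g_y,w_y(1))$. It gives
$$\nu_x\le C\big(e^{-N_x}+e^{CN_x-cN_x^2}\big)\nu_y<\nu_y ,$$
which proves (a). The remaining steps prove (c). Write $N=\underline N$ and assume (11).

**Step 3: comparison with fixed plans.** For $u\ne x^*$ and $i+j\le k$, define
$$\tau_u(i,j)=w_{x^*}(i)S_{x^*}^2+w_u(j)S_u^2,\qquad V_u(i,j)=\mathbb E^n\Psi_{g_u}\big(\tau_u(i,j)\big).$$
Let $T>0$ be the largest of the $V_u(i,j)$. Then $T\ge\mathbb E^n\Psi_{g_u}(w_u(k)S_u^2)$ for every $u$, including $x^*$.

The value of any rule is $\mathbb E^n\max_{u\ne x^*}(\theta_u^{n+k}-\theta_{x^*}^{n+k})^+$, so $\max_u\nu_u\ge T$. Generate all future outputs in advance, and sum over $u$ and over the possible numbers of simulations given to $x^*$ and $u$. This gives
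$$\nu_x\le\sum V_u(i,j), \tag{12}$$
where the sum is over triples $(u,i,j)$ compatible with starting at $x$. If $x\notin\{x^*,u\}$, this requires $i+j\le k-1$. Otherwise, the coordinate belonging to $x$ must be at least 1. We will bound each term by $Ce^{-cN/k}T$.

**Step 4: very large variances are negligible.** For any design $u$, put $w=w_u(k)$ and $s_0=(Nw)^{-1/2}$. Note that $s_0\ge\sqrt{N/k}\to\infty$. For $B>2$ and $s\ge s_0$, we thus have $h_u(Bs)\le(2/B)h_u(s)$ and $\pi(Bs)\le\pi(s)$. A change of variables gives
$$\mathbb E^n\big[S_u1_{\{S_u>Bs_0\}}\big]\le B^2(2/B)^{N-1}\,\mathbb E^n\big[S_u1_{\{S_u>s_0\}}\big].$$
On the other hand,
$$T\ge\sqrt w\,f(-g_u\sqrt N)\,\mathbb E^n\big[S_u1_{\{S_u>s_0\}}\big],$$
and $f(-g_u\sqrt N)\ge e^{-CN}$. For a large fixed $B$, we conclude that
$$\mathbb E^n\big[\sqrt w\,S_u1_{\{wS_u^2>B^2/N\}}\big]\le Ce^{-N}T. \tag{13}$$

Let $H$ be the event that $w_u(k)S_u^2\le B^2/N$ for all $u$. The integrand of each $V_u(i,j)$ is at most $\sqrt2\max_{u'}\sqrt{w_{u'}(k)}\,S_{u'}$. Off $H$, this maximum is attained by a design that violates the bound defining $H$. By (13), the complement of $H$ therefore contributes at most $Ce^{-N}T$.

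On $H$, every $\tau_u(i,j)$ is at most $2B^2/N$. By (4), reducing such a variance by a fraction of order $1/k$ multiplies $\Psi_{g_u}$ by at most $e^{-cN/k}$.

**Step 5: terms with $x\notin\{x^*,u\}$.** For $1\le i<k$ and any design,
$$\frac{w_u(i+1)}{w_u(i)}=1+\frac{N_u}{i(N_u+i+1)}\ge1+\frac1{2k}.$$
One of the two summands of $\tau_u(i,j)$ is at least half of the total. Hence $\tau_u(i+1,j)$ or $\tau_u(i,j+1)$ is at least $(1+\frac1{4k})\tau_u(i,j)$. Step 4 gives
$$V_u(i,j)\le e^{-cN/k}\big[V_u(i+1,j)+V_u(i,j+1)\big]+Ce^{-N}T\le Ce^{-cN/k}T .$$

**Step 6: terms with $x\in\{x^*,u\}$.** Let $x'$ be the other member of the pair. By monotonicity, we may take $i+j=k$. Apply (5) to $x$ and $x'$, so that $t=w_{x'}(k)$, $q=(N_{x'}+k)/N_x$, and the weight $\beta$ is at least $1/(2k)$.

If $\sqrt{1+\varepsilon}\,q^2S_x^2\le S_{x'}^2$, then $\tau_u(i,j)\le(1-c/k)\,tS_{x'}^2$. Here $tS_{x'}^2$ is $\tau_u(k,0)$ or $\tau_u(0,k)$. By Step 4, this event contributes at most $Ce^{-cN/k}T$.

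Otherwise, $\tau_u(i,j)\le t'S_x^2$, where
$$t'=\sqrt{1+\varepsilon}\,q^2t=(1+o(1))\sqrt{1+\varepsilon}\;k/N_x^2 .$$
Since $g_u\ge g_x$, this event contributes at most $\mathbb E^n\Psi_{g_x}(t'S_x^2)$. We have $w_y(k)\sim k/N_y^2$, so (11) allows us to apply Proposition 2 to $(g_x,t')$ and $(g_y,w_y(k))$. The contribution is at most
$$C\big(e^{-N_x}+e^{CN_x-cN_x^2/k}\big)T\le Ce^{-N}T .$$

Returning to (12), we obtain $\nu_x\le C(k+1)^2e^{-cN/k}T$. The condition in (c) makes this smaller than $T$ for large $n$. Thus $x$ is not a maximizer. $\blacksquare$

### 3.4 Connection to OCBA

For two designs with $\lambda_1\ne\lambda_2$, Theorem 1 excludes convergence to the OCBA ratio for every common prior and every horizon $k_n=o(n)$.

For more designs, suppose that $k_n=o(n/\log n)$ and that the prior has a monotone tail. Convergence to positive proportions implies the condition in Theorem 3(c), so any such limit satisfies (10). The OCBA ratio between two suboptimal designs is
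$$\Big(\frac{c_y}{c_x}\Big)^2=\frac{\lambda_x^2\Delta_y^2}{\lambda_y^2\Delta_x^2}.$$
This violates (10) if the gaps are equal and $\lambda_x>\lambda_y$. It also violates (10) if the variances are equal and $\Delta_x<\Delta_y$.

The loss can be measured by the criterion of Glynn and Juneja (2004). Static proportions $\alpha$ have error exponent
$$\Gamma(\alpha)=\min_{x\ne x^*}\frac{\Delta_x^2}{2(\lambda_{x^*}^2/\alpha_{x^*}+\lambda_x^2/\alpha_x)}.$$
Let all suboptimal designs have the same gap $\Delta$. Give one of them standard deviation $L\ge1$, and give every other design standard deviation 1. By Theorem 3(a), KG converges to equal allocation under every prior, and this allocation has $\Gamma=\Delta^2/(2M(1+L^2))$.

As $L\to\infty$, the optimal exponent is asymptotic to $\Delta^2/(2L^2)$, obtained by giving almost the whole budget to the noisy design. The limiting KG allocation thus loses a factor approaching $M$, and no choice of $\Pi$ reduces the loss.

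## 4 EXAMPLES

For $\Delta_x\le\Delta_y$, Theorem 3(a) places every accumulation point of the KG ratio $N_x/N_y$ in $[1,\Delta_y/\Delta_x]$. Three priors show that this interval is exact. All limits in this section concern KG without the safeguard and hold almost surely.

**The standard prior.** Here the ratio tends to 1. The OCBA expression reappears in the speed of convergence.

**Proposition 4** If $\Pi(ds)=ds/s$, then $(N_x^n/N_y^n)^{\log n}\to(c_y/c_x)^2$ for all $x,y$.

*Proof.* The next change in $\theta_x$ is $\sqrt{v_xw_x(1)}$ times a Student-t variable with $N_x-1$ degrees of freedom. Therefore
$$\nu_x=e^{O(\log N_x)}\int_{g_x}^\infty(u-g_x)(1+Au^2)^{-N_x/2}\,du,\qquad A=\frac{N_x(N_x+1)}{(N_x-1)v_x}.$$
For a lower bound, integrate only over $[g_x+1/N_x,\ g_x+2/N_x]$. For an upper bound, replace the integrand by $u(Au^2)^{-N_x/2}$. Since $Ag_x^2\sim N_xc_x^2$, the two bounds give
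$$-2\log\nu_x=N_x\big(\log N_x+2\log c_x+o(1)\big).$$
By Theorem 3, all counts are asymptotic to $n/M$. Whenever $x$ is simulated, $\nu_x\ge\nu_y$, and so
$$N_x-N_y\le\big(2\log(c_y/c_x)+o(1)\big)\frac{n}{M\log n}.$$
The last simulation of $x$ before time $n$ occurs at time $(1-o(1))n$. The inequality therefore holds at all times. Exchanging $x$ and $y$ gives the matching lower bound, and the result follows. $\blacksquare$

**A prior with bounded support.** Let $R$ be the largest point of the support. For each $r<R$, Proposition 1(a) gives
$$e^{-CN_x}\Psi_{g_x}\big(w_x(1)r^2\big)\le\nu_x\le\Psi_{g_x}\big(w_x(1)R^2\big).$$
By (3), $\log\nu_x\sim-N_x^2\Delta_x^2/(2R^2)$. Then (2) gives $N_x/N_y\to\Delta_y/\Delta_x$. In the limit, KG allocates as if every design had standard deviation $R$.

**A prior with no limiting ratio.** Put mass $2^{-i}$ at $s_i$, where $s_1=2$ and $s_{i+1}=\exp(s_i^4)$. By Theorem 3(a), there is $\eta>0$ such that all counts eventually exceed $2\eta n$.

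Take $n\ge\eta s_i$ with $i$ large. By Proposition 1(a) and (3), the atom $s_i$ contributes to (1) a term with logarithm
$$-N_x\log s_i-(1+o(1))\frac{N_x^2\Delta_x^2}{2s_i^2}+O(n).$$
The smaller atoms contribute at most $\exp(-cn^2/s_{i-1}^2)$ in total, and the larger atoms at most $\exp(-cns_i^4)$. Consequently, as $i\to\infty$,
$$-\log\nu_x\sim\begin{cases}N_x\log s_i,&\eta s_i\le n\le s_i,\\[2pt] N_x^2\Delta_x^2/(2s_i^2),&\eta s_i^3\le n\le s_i^3,\end{cases}$$
uniformly on each range.

By the choice of $\eta$, every design is simulated within each range. Considering its last simulation there, as in (2), we find that $N_x/N_y\to1$ along $n=\lfloor s_i\rfloor$ and $N_x/N_y\to\Delta_y/\Delta_x$ along $n=\lfloor s_i^3\rfloor$. Successive ratios differ by $o(1)$, so every point of $[1,\Delta_y/\Delta_x]$ is an accumulation point.

## 5 CONCLUSION

With known variances, one step of lookahead is enough to reach the two-design OCBA ratio. With unknown variances, flat priors on the means and a common prior on the variances, no sublinear horizon is enough unless that ratio is 1. Under the standard prior, every bounded horizon leads to equal allocation for any number of designs.

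These results have limits. They concern exact Bayesian lookahead; procedures that insert sample variances into the OCBA formulas do reach those ratios (Wu and Zhou 2018). They also describe allocations at a fixed configuration, and do not give the error probability of the adaptive policy. The distinction matters, since Li and Wan (2026) show that, with unknown variances, consistent procedures that track the optimal ratios have subexponential error.

Finally, for $M\ge3$ and growing horizons, our proof needs a monotone tail and a lower bound on the smallest count. We do not know whether these conditions, or the logarithmic factor in Theorem 3(c), can be removed.
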